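\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\bh}{\mathbf{h}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}

\title{Probabilistic Stability of LISM via Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Long-range Integrative State space Models (LISM) let one eigenvalue of the state transition depend on the input and sometimes leave the unit disk. Their main theoretical guarantee, due to Ma, Najarian, Baghdasaryan and Astsatryan, is a two-regime tail bound for the product of these eigenvalues under independent Gaussian inputs. The original proof uses the theory of sub-exponential random variables. In this work, we show that the bound follows from a single application of Markov's inequality to the product itself. The proof takes a few lines, supplies the universal constants $\nu^2=b=1/2$ where the original asserts only existence, and needs just a second moment of the inputs. The same step replaces the FKG inequality in the accompanying bound on sums of products, and gives a threshold that stays bounded as the sequence grows.
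\end{abstract}

\section{Introduction}

State space models (SSMs) such as S4~\cite{s4} and Mamba~\cite{mamba} summarize a sequence in a hidden state that is updated by a linear recursion. Keeping the eigenvalues of the update inside the unit disk prevents the state from blowing up, but it also makes the model forget at an exponential rate.

Ma et al.~\cite{lism} introduced LISM to loosen this restriction. In their model, one eigenvalue $\lambda_H$ becomes $\lambda_H+\gamma x_t^2$ when the input is $x_t$, so a large input can amplify the state. Stability then depends on a product of random factors. Their main theorem~\cite[Theorem~2]{lism} shows that this product is unlikely to be much larger than $(|\lambda_H|+\gamma)^t$. The proof takes logarithms, establishes that each logarithm is sub-exponential, applies a Bernstein-type inequality, and returns to the product by Jensen's inequality. We know of no other proof of this theorem in the literature.

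It is natural to ask how much of this machinery the theorem requires. In this work, we show that a first moment is enough. The product has mean at most $(|\lambda_H|+\gamma)^t$, so it exceeds this value by a factor $e^z$ with probability at most $e^{-z}$, and $e^{-z}$ lies below both branches of the claimed bound. The complete proof is Appendix~\ref{app:main}. The other two appendices treat the further uses made of the theorem in~\cite{lism} and are not needed for the theorem itself.

\section{Preliminaries}

\subsection{LISM}

For scalar inputs $x_t\in\mathbb{R}$ and a fixed time interval $\Delta$, the LISM update is
\begin{equation*}
    \bh_t=(\bar{\bA}+x_t^2\,\tilde{\bB}\bW^\top)\bh_{t-1}+\bar{\bB}_t x_t,
    \qquad \bar{\bA}=\exp(\Delta\bA).
\end{equation*}
The stability analysis of~\cite{lism} takes $\bar{\bA}$ and $\tilde{\bB}\bW^\top$ to be diagonal in a common basis, with diagonals $(\lambda_1,\dots,\lambda_H)$ and $(0,\dots,0,\gamma)$. Here $\gamma$ is real, and $\lambda_H\in\mathbb{C}$ is nonzero because a matrix exponential is invertible. Only the last coordinate differs from an ordinary SSM. It satisfies $u_t=(\lambda_H+\gamma x_t^2)u_{t-1}+v_t$, where $v_t$ is the last coordinate of $\bar{\bB}_tx_t$. Unrolling gives $|u_t|\le \Pi_t|u_0|+S_t\max_{i\le t}|v_i|$, where
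\begin{equation*}
    \Pi_t=\prod_{i=1}^t|\lambda_H+\gamma x_i^2|,
    \qquad
    S_t=\sum_{i=1}^t\prod_{j=i+1}^t|\lambda_H+\gamma x_j^2|,
\end{equation*}
and an empty product equals $1$. Throughout, we write
\begin{equation*}
    \rho=|\lambda_H|+|\gamma|>0 .
\end{equation*}

\subsection{The Stability Theorem}

Theorem~2 of~\cite{lism} asserts the following. For independent standard Gaussian inputs and $\gamma\ge0$, there are $\nu,b>0$ such that, for all $t\ge1$,
\begin{equation}\label{eq:target}
    P\Big(\Pi_t\ge e^z(|\lambda_H|+\gamma)^t\Big)\le
    \begin{cases}
        e^{-z^2/(2t\nu^2)} & \text{if } 0\le z\le t\nu^2/b,\\[2pt]
        e^{-t/(2b)} & \text{if } z> t\nu^2/b.
    \end{cases}
\end{equation}
We have made two hypotheses explicit. Independence is assumed in the text that precedes the theorem in~\cite{lism}. The sign of $\gamma$ is used in its proof, for instance in the step $|\lambda_H+\gamma x_i^2|\le|\lambda_H|+\gamma x_i^2$. Section~\ref{sec:examples} shows that the statement is false if either hypothesis is dropped.

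\subsection{Markov's Inequality}

Our only probabilistic tool is Markov's inequality. If $Z\ge0$, $m>0$ and $\E Z\le m$, then for every real $z$,
\begin{equation}\label{eq:markov}
    P(Z\ge e^z m)\le e^{-z}.
\end{equation}
This follows by taking expectations in $e^zm\,\mathbf{1}_{\{Z\ge e^zm\}}\le Z$.

\section{Related Work}

Two lines of earlier work bear on our argument: the stability of recursions with random coefficients, and tail bounds for products.

\subsection{Stability of Random Recursions}

The closest work is the original proof~\cite[Appendix~E]{lism}. Both the triangle inequality and the identity $\E\prod_{i\le t}(|\lambda_H|+\gamma x_i^2)=(|\lambda_H|+\gamma)^t$ appear at its end, where they serve to rewrite a concentration bound that has already been obtained. Our contribution is the observation that these two steps, with Markov's inequality, make the rest of that proof unnecessary.

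The same random factors are classical in econometrics. The GARCH(1,1) variance obeys $\sigma_{t+1}^2=\omega+(\beta+\alpha x_t^2)\sigma_t^2$. Bollerslev~\cite{bollerslev} obtained the condition $\alpha+\beta<1$ for wide-sense stationarity by taking expectations in the unrolled recursion, and our treatment of $S_t$ is that computation. Nelson~\cite{nelson} showed that strict stationarity is governed by the weaker condition $\E\log(\beta+\alpha x_t^2)<0$. Moment bounds also express stability for bilinear systems with random inputs~\cite{sattar}.

\subsection{Tail Bounds for Products}

Applying Markov's inequality to a product of independent nonnegative factors of mean at most one is a standard idea, and we claim no novelty for it. It is the Chernoff bound for the sum of the logarithms, with the exponential parameter set to $1$. It is also the fixed-time case of Ville's inequality, and it underlies the theory of e-values; see Howard et al.~\cite{howard} and Ramdas and Wang~\cite{evalues}. Our supplementary Theorem~\ref{thm:anyb} uses the equally standard device of choosing an integer moment to suit the deviation.

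\section{Simplifying the Stability Analysis of LISM by Markov's Inequality}

\subsection{Products of Eigenvalues}

The right side of~\eqref{eq:target} resembles a Bernstein bound, which suggests proving that $\log\Pi_t$ concentrates around its mean. However, the left side compares $\Pi_t$ with an upper bound on $\E\Pi_t$. Markov's inequality applies directly to such an event, and its conclusion does not weaken as $t$ grows.

\begin{theorem}\label{thm:main}
Let $x_1,x_2,\dots$ be independent real random variables with $\E x_i^2\le1$, for example standard Gaussians. For every $t\ge1$ and $z\ge0$,
\begin{equation}\label{eq:main}
    P(\Pi_t\ge e^z\rho^t)\le e^{-z}.
\end{equation}
In particular, when $\gamma\ge0$, the bound~\eqref{eq:target} holds with $\nu^2=b=1/2$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The constants do not depend on $t$, $z$, $\lambda_H$ or $\gamma$. The usual sub-exponential bound has $e^{-z/(2b)}$ in its second branch, and this form holds too, since it equals $e^{-z}$ at $b=1/2$. Inequality~\eqref{eq:main} also covers negative $\gamma$, which the implementation in~\cite{lism} permits. Table~\ref{tab:compare} compares the two proofs.

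\begin{table}[htbp]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Ingredient} & \textbf{Proof in~\cite{lism}} & \textbf{Appendix~\ref{app:main}}\\
\hline
Triangle inequality and mean of the product & used & used\\
\hline
Upper and lower tails of $\log(|\lambda_H|+\gamma x_i^2)$ & used & not used\\
\hline
Passage from tails to the moment generating function & used & not used\\
\hline
Jensen's inequality & used & not used\\
\hline
Final tail inequality & sub-exponential bound & Markov\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs of~\eqref{eq:target}.}
\label{tab:compare}
\end{table}

\subsection{Sums of Products}

To control the hidden state, Ma et al.\ combine~\eqref{eq:target} with the FKG inequality to bound $S_t$~\cite[Appendix~F]{lism}. Markov's inequality handles this step as well. Under the assumptions of Theorem~\ref{thm:main}, if $\rho<1$, then for every $t\ge1$ and $z\ge0$,
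\begin{equation}\label{eq:sum}
    P\left(S_t\le e^z\,\frac{1-\rho^t}{1-\rho}\right)\ge1-e^{-z}.
\end{equation}
Appendix~\ref{app:sum} derives~\eqref{eq:sum} and recovers the bound of~\cite{lism} from it. The original derivation takes $z>t\nu^2/b$, so its threshold grows exponentially with $t$. In~\eqref{eq:sum}, $z$ can be held fixed: for $0<\delta<1$ and each $t$, we have $S_t\le 1/(\delta(1-\rho))$ with probability at least $1-\delta$.

\subsection{Choice of the Parameter $b$}

The stability theorem asks for one pair $(\nu,b)$, which Theorem~\ref{thm:main} provides. The discussion in~\cite[Appendix~F]{lism} goes on to let $b$ tend to $0$. Inequality~\eqref{eq:sum} removes the need for this, but the freedom is still available by applying Markov's inequality to a power of $\Pi_t$.

\begin{theorem}\label{thm:anyb}
Let $x_1,x_2,\dots$ be independent standard Gaussians. For every $t\ge1$ and $z\ge0$,
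\begin{equation}\label{eq:subgaussian}
    P(\Pi_t\ge e^z\rho^t)\le e^{-z^2/(4t)}.
\end{equation}
In particular, when $\gamma\ge0$, the bound~\eqref{eq:target} holds for every $b>0$ and every $\nu^2\ge\max\{2,b\}$.
\end{theorem}

The proof is in Appendix~\ref{app:anyb}.

\section{Examples}\label{sec:examples}

Two examples show that the hypotheses made explicit in~\eqref{eq:target} cannot be omitted.

\subsection{Negative $\gamma$}

Take $\lambda_H=1/2$ and $\gamma=-1/2$. The threshold in~\eqref{eq:target} is $0$, so the left side equals $1$. The right side is less than $1$ for every $z>0$, whatever $\nu$ and $b$ are. A positive threshold does not rescue the statement. If $\lambda_H$ is purely imaginary with modulus $1/2$ and $\gamma=-1/4$, then $\Pi_t\ge2^{-t}$, and the left side again equals $1$ at $z=t\log2$. Replacing $\gamma$ by $|\gamma|$ in the threshold, as in~\eqref{eq:main}, gives a statement that is valid for both signs.

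\subsection{Dependent Inputs}

Take $\lambda_H=\gamma=1/4$, and let every $x_i$ equal the same standard Gaussian $x$. At $z=t\log2$, the left side of~\eqref{eq:target} is $P(x^2\ge3)>0$ for all $t$. For any fixed $(\nu,b)$, the right side tends to $0$ as $t\to\infty$, so the bound fails.

If $(\nu,b)$ is allowed to depend on $t$, our argument covers arbitrarily dependent standard Gaussian inputs. The arithmetic--geometric mean inequality gives $\E(\Pi_t^{1/t})\le\frac1t\sum_{i\le t}\E|\lambda_H+\gamma x_i^2|\le\rho$. By~\eqref{eq:markov}, $P(\Pi_t\ge e^z\rho^t)\le e^{-z/t}$. This is at most $e^{-z^2/t^2}$ for $0\le z\le t$ and at most $e^{-1}$ for $z>t$, which for $\gamma\ge0$ is~\eqref{eq:target} with $\nu^2=b=t/2$.

\section{Conclusion}

We proved the probabilistic stability theorem of LISM by bounding one expectation and applying Markov's inequality. The argument gives explicit constants, removes the Gaussian assumption, and explains the condition $|\lambda_H|+|\gamma|<1$: it makes each transition a contraction in mean.

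The original proof passes through a concentration estimate centered at $t\,\E\log(|\lambda_H|+\gamma x_1^2)$. That estimate is not part of the theorem, and we do not reprove it. It remains a natural tool for studying parameters that satisfy Nelson's logarithmic condition but have $\rho\ge1$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By independence and the triangle inequality,
\begin{equation}\label{eq:mean}
    \E\Pi_t=\prod_{i=1}^t\E|\lambda_H+\gamma x_i^2|
    \le\prod_{i=1}^t\big(|\lambda_H|+|\gamma|\,\E x_i^2\big)\le\rho^t .
\end{equation}
Markov's inequality~\eqref{eq:markov} therefore gives
\begin{equation*}
    P(\Pi_t\ge e^z\rho^t)\le e^{-z}\le
    \begin{cases}
        e^{-z^2/t} & \text{if } 0\le z\le t,\\
        e^{-t} & \text{if } z>t.
    \end{cases}
\end{equation*}
When $\gamma\ge0$, we have $\rho=|\lambda_H|+\gamma$, and this is~\eqref{eq:target} with $\nu^2=b=1/2$.
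\end{proof}

\section{Derivation of inequality~\eqref{eq:sum}}\label{app:sum}

As in~\eqref{eq:mean}, the $i$-th term of $S_t$ has mean at most $\rho^{t-i}$. Hence
\begin{equation*}
    \E S_t\le\sum_{i=1}^t\rho^{t-i}=\frac{1-\rho^t}{1-\rho},
\end{equation*}
and~\eqref{eq:markov} gives~\eqref{eq:sum}.

The failure probability obtained in~\cite[Appendix~F]{lism} is $C(b)=e^{-1/(2b)}/(1-e^{-1/(2b)})$, for $z>t\nu^2/b$. Every pair $(\nu,b)$ in Theorems~\ref{thm:main} and~\ref{thm:anyb} has $\nu^2\ge1/2$. For these pairs, such a $z$ satisfies $e^{-z}\le e^{-t/(2b)}\le C(b)$, so~\eqref{eq:sum} implies that bound.

\section{Proof of Theorem~\ref{thm:anyb}}\label{app:anyb}

\begin{proof}
The case $z=0$ is trivial, so let $z>0$. Put $p=|\gamma|/\rho\in[0,1]$ and $q=\lceil z/(2t)\rceil\ge1$. The triangle inequality and the convexity of $s\mapsto s^q$ on $[0,\infty)$ give
\begin{equation*}
    \rho^{-q}|\lambda_H+\gamma x_i^2|^q\le(1-p+px_i^2)^q\le1-p+px_i^{2q}.
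\end{equation*}
The even Gaussian moments satisfy $\E x_i^{2q}=\prod_{j=0}^{q-1}(1+2j)\le e^{q(q-1)}$. Since also $1\le e^{q(q-1)}$, the right side of the display has mean at most $e^{q(q-1)}$. By independence, $\E\big[(\Pi_t/\rho^t)^q\big]\le e^{tq(q-1)}$. Markov's inequality, followed by $t(q-1)\le z/2$ and $q\ge z/(2t)$, yields
\begin{equation*}
    P(\Pi_t\ge e^z\rho^t)\le e^{tq(q-1)-qz}\le e^{-qz/2}\le e^{-z^2/(4t)},
\end{equation*}
which is~\eqref{eq:subgaussian}.

Now let $\gamma\ge0$, $b>0$ and $\nu^2\ge\max\{2,b\}$. Then $z^2/(4t)\ge z^2/(2t\nu^2)$ for all $z$, which gives the first branch of~\eqref{eq:target}. If $z>t\nu^2/b$, then $z>t$, and $z^2/(2t\nu^2)>z/(2b)>t/(2b)$. This gives the second branch.
\end{proof}

\end{document}
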